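# Limits to exact recursions for the length of longest increasing subsequences

Claude

*Autonomous unpublished manuscript*

**Abstract.** For a fixed bound on the length, the distribution of the length $L_n$ of longest increasing subsequences in random permutations obeys linear recurrences and a differential equation of Painlevé type. In his work on a Stirling-type formula, Bornemann used the latter to tabulate the distribution one length at a time, and obtained mean and variance by summation. Here, we determine how far such recursions extend. The number of permutations with $L_n=l$ satisfies linear recurrences with coefficients polynomial in $(n,l)$ in every sector $n\le\rho l$, but order plus degree must be at least $\rho-1$. This settles two conjectures of Kauers and Wang. Nonlinear equations do not help: the bivariate exponential generating function of the distribution satisfies no algebraic partial differential equation. From this we deduce that the exponential generating functions of the moments $\mathbb E(L_n^k)$, $k\ge1$, and all their derivatives are algebraically independent. Neither the expected value nor the variance of $L_n$ is P-recursive.

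## 1. Introduction

Let $L_n(\sigma)$ be the largest number of entries of a permutation $\sigma$ of $\{1,\dots,n\}$ that appear in increasing order. For instance, $L_7(\sigma)=4$ for $\sigma=(3\,\mathbf 1\,6\,\mathbf 2\,\mathbf 4\,\mathbf 7\,5)$. We draw $\sigma$ uniformly at random, put $L_0=0$, and write
$$
a_{n,l}:=\#\{\sigma: L_n(\sigma)=l\},\qquad f_l(r):=\sum_{n\ge0}\mathbb P(L_n\le l)\frac{r^n}{n!}.
$$
A sequence is *P-recursive* if it satisfies a nontrivial linear recurrence with polynomial coefficients. A power series is *D-finite* if its partial derivatives span a finite-dimensional space over the rational functions.

**Exact recursions for fixed length.** Gessel [12] found the Toeplitz determinant of modified Bessel functions
$$
f_l(z^2)=D_l(z):=\det_{j,k=1}^{l}I_{j-k}(2z),\tag{1}
$$
which shows that $a_{n,l}$ is P-recursive in $n$ for each $l$. The recurrences and the corresponding linear differential equations are studied in [1, 2, 9]. They become unmanageable as $l$ grows.

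Random matrix theory offers a way around this. Since $e^{-r}f_l(r)$ is a hard-edge gap probability [7], it is governed by a Painlevé III equation [21] in which $l$ is merely a parameter. Forrester and Mays [8] computed exact values from that equation. Bornemann [4, §3.2] turned it into a quadratic recursion and tabulated the distribution up to $n=1000$. His table is the benchmark for the Stirling-type formula of [4], and it yields his most accurate coefficients in the expansions of $\mathbb E(L_n)$ and $\operatorname{Var}(L_n)$ (see also [5]).

This method treats each $l$ separately. Two improvements suggest themselves: an equation for the whole table, and an equation for the mean or the variance that bypasses the table. We show that neither exists among linear recurrences with polynomial coefficients or algebraic differential equations, in the senses specified below.

**Recursions in both variables.** For $l\ge(n-1)/2$ there is an explicit formula for $a_{n,l}$, due to Goulden [13], which serves as a check of the table in [4]. Kauers and Wang [16] recently proved bivariate recurrences for $n\le2l$ and guessed some for $n<3l$. They conjectured that the array is D-finite in every sector $n\le\rho l$, but not as a whole.

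Thm. 2.1 proves both statements, the second in quantitative form. A linear recurrence valid for $l\le n\le\rho l$ and all large $l$, of order $I$ in $n$ and with coefficients of total degree $D$, must have
$$
I+D\ge\rho-1.
$$
Thm. 2.2 then shows that
$$
H(y,r):=\sum_{l\ge0}f_l(r)\,y^l
$$
satisfies no algebraic partial differential equation, of whatever order and degree.

**Mean, variance and higher moments.** Our main result, Thm. 3.1, concerns the entire functions
$$
M_k(r):=\sum_{n\ge0}\mathbb E(L_n^k)\frac{r^n}{n!}\qquad(k\ge1).
$$
It states that *these functions and all their derivatives are algebraically independent over $\mathbb C(r,e^r)$*. Thus, although the distribution of the Poissonized length is given by a Painlevé transcendent, its mean and its variance satisfy no algebraic differential equation. It also follows that $\mathbb E(L_n)$ is not P-recursive. The variance at fixed $n$ involves the termwise square $\mathbb E(L_n)^2$ and needs a further argument. Thm. 4.1 shows that it is not P-recursive either.

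The nonlinear statements refer to the exponential generating functions displayed above. They do not exclude nonlinear equations with shifts in $l$, such as the Toda equation (11) below, and they are not bounds on running time.

**Method and related work.** The $m$-th term of the Fredholm expansion of $f_l$, summed over $l$, is built from a hypergeometric function of order $2m$ in the variable $yr^m$. These scales differ for different $m$, so the terms can be removed one at a time from any supposed equation for $H$.

The moments correspond to the single point $y=1$, and differential transcendence does not in general survive such a specialization. We restore the variable $y$ by means of Bornemann's asymptotic formula [4, Thm. 2.2],
$$
D_l(z)=\frac{c_l\,e^{2lz}}{(2\pi)^{l/2}(2z)^{l^2/2}}\bigl(1+O(z^{-1})\bigr),\qquad c_l:=0!\,1!\cdots(l-1)!,\tag{2}
$$
valid for fixed $l$ as $z\to\infty$ with $|\arg z|\le\frac\pi2-\delta$. What matters is that the exponent of $z$ is quadratic in $l$.

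Earlier negative results on permutations concern pattern classes; see [3, 11, 23]. Refuting P-recursiveness by the shape of an asymptotic expansion, as we do in Sect. 4, is a well-established strategy [6]. We know of no earlier impossibility result for the array $a_{n,l}$ or for the moments of $L_n$.

## 2. The Fredholm Expansion and its Implications

Throughout, $\theta_y=y\,\partial_y$ and $\theta_r=r\,\partial_r$.

### 2.1. The terms of the expansion

For $l\ge0$, the function $e^{-r}f_l(r)$ is the Fredholm determinant $\det(I-K)$ on $L^2(0,4r)$ of the Bessel kernel
$$
K(x,x')=\frac14\int_0^1J_l(\sqrt{\sigma x})J_l(\sqrt{\sigma x'})\,d\sigma;
$$
see [5, Eqs. (1)–(3)]. After rescaling to $L^2(0,1)$, the operator $K$ is the square of the operator with kernel
$$
\sqrt r\,J_l(2\sqrt{rst})=\sum_{\alpha\ge0}\frac{(-1)^\alpha r^{(l+1)/2+\alpha}}{\alpha!\,(l+\alpha)!}\,s^{l/2+\alpha}\,t^{l/2+\alpha}.
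$$
The functions $s^{l/2+\alpha}$ have the Gram matrix $1/(l+1+\alpha+\beta)$. Hence the Cauchy–Binet formula turns the Fredholm series into $e^{-r}f_l(r)=1+\sum_{m\ge1}T_m(l,r)$, where
$$
T_m(l,r)=\sum_{\alpha,\beta}\frac{(-1)^{m+|\alpha|+|\beta|}\,r^{m(l+1)+|\alpha|+|\beta|}}{\prod_{i=1}^m\alpha_i!\,\beta_i!\,(l+\alpha_i)!\,(l+\beta_i)!}\left(\det_{i,k=1}^m\frac1{l+1+\alpha_i+\beta_k}\right)^2.\tag{3}
$$
Here $\alpha,\beta$ run over the strictly increasing $m$-tuples of nonnegative integers, and $|\alpha|=\sum_i\alpha_i$. We write
$$
T_m(l,r)=\sum_{j\ge0}t_{m,j}(l)\,r^{m(l+m)+j},\qquad B_m(y,r):=\sum_{l\ge0}T_m(l,r)\,y^l .
$$
Only $\alpha=\beta=(0,\dots,m-1)$ contributes to $t_{m,0}(l)$. The corresponding Cauchy determinant does not vanish, so $t_{m,0}(l)\ne0$ for all $l\ge0$. Summing over $l$ gives
$$
H=e^r\Bigl(\frac1{1-y}+\sum_{m\ge1}B_m\Bigr).\tag{4}
$$

### 2.2. Separating the terms by scaling

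We consider formal series in the monomials $y^lr^n$ with $l,n\in\mathbb Z$. For given $m\ge1$ put $x=yr^m$, so that $y^lr^n=x^lr^{n-ml}$. We call $n-ml$ the *$m$-weight* of the monomial. Define
$$
\mathcal R_m:=\mathbb C((x))((r)),\qquad \mathcal L_m:=\mathbb C[x,x^{-1}]((r)).
$$
Thus a series lies in $\mathcal L_m$ if it has only finitely many terms of $m$-weight below any given bound. Let $\mathcal A_m\subset\mathcal L_m$ be the subring of series in which the exponent of $y$ is bounded above. All three rings are stable under $\theta_y$ and $\theta_r$.

If $l\le C$, the $(m+1)$-weight is at least the $m$-weight minus $C$. Therefore
$$
\mathbb C((r))[y,y^{-1}]\subset\mathcal A_1\subset\mathcal A_2\subset\cdots .
$$
Two series that lie in both $\mathcal R_m$ and $\mathcal R_{m+1}$ have the same product in both rings, since its coefficients are given by the same finite sums.

Next, we put
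$$
\phi_m(x):=\sum_{l\ge0}\frac{x^l}{l!^{\,2m}},\qquad\phi_m^{[i]}:=\Bigl(x\frac d{dx}\Bigr)^i\phi_m,\qquad\mathcal V_m:=\sum_{i=0}^{2m-1}\mathcal A_m\,\phi_m^{[i]}\subset\mathcal R_m .
$$
Because $\phi_m^{[2m]}=x\phi_m$, the module $\mathcal V_m$ is stable under $\theta_y$ and $\theta_r$.

**Lemma 2.1.** *The series $\phi_m^{[0]},\dots,\phi_m^{[2m-1]}$ are algebraically independent over $\mathcal L_m$. In particular, $\mathcal V_m\cap\mathcal L_m=\{0\}$.*

*Proof.* By a theorem of Katz [15] (see also [10, §§6, 13]), the differential Galois group of $(x\,d/dx)^{2m}-x$ over $\mathbb C(x)$ is $\mathrm{Sp}_{2m}(\mathbb C)$ in its standard representation. By the Galois correspondence, the transcendence degree of the field generated by a solution and its derivatives is the dimension of the orbit of that solution. This dimension is $2m$, since the group is transitive on nonzero vectors. So the series are independent over $\mathbb C(x)$. A relation over $\mathcal L_m$ would split, by powers of $r$, into relations over $\mathbb C[x,x^{-1}]$. ∎

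**Lemma 2.2.** *There is a decomposition $B_m=\Psi_m+C_m$ with $\Psi_m\in\mathcal V_m$ and $C_m\in\mathcal A_m$. The lowest $m$-weight in $\Psi_m$ is $m^2$, and for every $l\ge0$ the coefficient of $y^lr^{m(l+m)}$ in $\Psi_m$ is nonzero.*

*Proof.* We have $B_m=\sum_jr^{m^2+j}\sum_{l\ge0}t_{m,j}(l)x^l$. Fix $j$ and let $N=m(m-1)+j+1$. Then $N\ge1+\alpha_i+\beta_k$ in every term of (3) that contributes to $t_{m,j}$. Hence
$$
\frac{(l+N)!}{(l+\alpha_i)!\,(l+1+\alpha_i+\beta_k)}
$$
is a polynomial in $l$ of degree at most $N$, and likewise with $\alpha$ and $\beta$ exchanged. Expand the two determinants in (3). Pair the factors of the first with the $(l+\alpha_i)!$ and those of the second with the $(l+\beta_k)!$. This gives
$$
t_{m,j}(l)=\frac{\pi(l)}{(l+N)!^{\,2m}}
$$
with a polynomial $\pi$ of degree at most $2mN$. Consequently,
$$
\sum_{l\ge0}t_{m,j}(l)x^l=x^{-N}\pi\Bigl(x\frac d{dx}-N\Bigr)\phi_m-\sum_{l=-N}^{-1}\frac{\pi(l)\,x^l}{(l+N)!^{\,2m}} .
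$$
We reduce the first term on the right by means of $\phi_m^{[2m+i]}=x\,(x\,d/dx+1)^i\phi_m$. This produces powers of $x$ up to $x^N$ only, so the term lies in $\sum_{i<2m}\mathbb C[x^{-1}]\phi_m^{[i]}$. The second term lies in $x^{-1}\mathbb C[x^{-1}]$.

Multiplying the two terms by $r^{m^2+j}$ and summing over $j$ defines $\Psi_m$ and $C_m$. The last assertion follows from $t_{m,0}(l)\neq0$. ∎

We finally put
$$
H_m:=\sum_{k<m}C_k+\sum_{k\ge m}B_k\in\mathcal R_m .
$$
A monomial $y^lr^n$ of $B_k$ has $l\ge0$ and $m$-weight at least $(k-m)l+k^2$. Thus $\sum_{k>m}B_k\in\mathcal L_m$, and we obtain
$$
H_m=H_{m+1}+\Psi_m,\qquad H_{m+1}\in\mathcal L_m\cap\mathcal R_{m+1},\qquad\Psi_m\in\mathcal V_m.\tag{5}
$$

### 2.3. Linear recurrences in sectors

**Theorem 2.1.** *Let $\rho>1$.*

(a) *In the sector $n\le\rho l$, the array $a_{n,l}$ agrees with an array whose bivariate generating function is D-finite.*

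(b) *Let $p_{ij}$ be polynomials of total degree at most $D$, not all zero, such that*
$$
\sum_{i=0}^I\sum_{j=0}^Jp_{ij}(n,l)\,a_{n+i,l+j}=0
$$
*for all large $l$ and all $n$ with $l\le n\le\rho l$. Then $I+D\ge\rho-1$. In particular, no such recurrence holds for all large $l$ and all $n\ge l$.*

*Proof.* Put $E=(1-y)e^r$. By (4),
$$
G:=\sum_{n,l}\frac{a_{n,l}}{n!^2}\,y^lr^n=(1-y)H=e^r+EH_1 .
$$
Let $m=\lceil\rho\rceil-1$, so that $\rho-1\le m<\rho$.

(a) The terms $EB_k$ with $k>m$ contain only monomials with $n\ge(m+1)(l+m)>\rho l$, so they can be dropped. We show that each $B_k$ is D-finite.

The summand in (3) is symmetric in the entries of $\alpha$ and in those of $\beta$, and it vanishes if an entry is repeated. So we may sum over all $\alpha,\beta\in\mathbb N_0^k$ and divide by $k!^2$. Expand the determinants and write $1/(u+1)=u!/(u+1)!$. Apart from the power of $r$, the summand becomes a finite sum of proper hypergeometric terms in $(l,\alpha,\beta)$. Such terms have D-finite generating functions [22]. D-finiteness is preserved by the substitution of monomials, by sums and products, and by the Hadamard product that restores the factor $n!^2$; see [18]. This proves (a).

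(b) Put
$$
q_{ij}(n,l):=p_{ij}(n,l)\prod_{t=1}^i(n+t)^2\prod_{t=1}^I(n-l+t),\qquad\Lambda:=\sum_{i,j}q_{ij}(\theta_r,\theta_y)\circ r^{-i}y^{-j}.
$$
For large $l$, the coefficient of $y^lr^n$ in $\Lambda G$ vanishes for all $n\le\rho l$. For $n\ge l$ this is the hypothesis. For $l-I\le n<l$ it is due to the last product in $q_{ij}$. For $n<l-I$ all the $a_{n+i,l+j}$ are zero. It follows that $\Lambda G\in\mathcal L_k$ for all $k\le m$.

We claim that $\Lambda(E\Psi_k)=0$ for $k=1,\dots,m$. If this holds for all indices below $k$, then (5) gives
$$
\Lambda(E\Psi_k)=\Lambda G-\Lambda e^r-\Lambda(EH_{k+1}).
$$
The left side lies in $\mathcal V_k$ and the right side in $\mathcal L_k$. By Lemma 2.1 both vanish.

Let $j_0$ be the smallest $j$ for which some $p_{ij}\neq0$, and let $i_0$ be the largest $i$ with $p_{ij_0}\ne0$. The factor $r^{-i}y^{-j}$ has $k$-weight $kj-i$. For $k>I$, among the pairs that occur, this weight is minimal at $(i_0,j_0)$ only.

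The term of lowest $k$-weight in $E$ is $-y$. By Lemma 2.2, the part of lowest $k$-weight in $E\Psi_k$ therefore contains every monomial $y^lr^{kl+k^2-k}$ with $l\ge1$. Now take the part of lowest weight in $\Lambda(E\Psi_k)=0$. It shows that $q_{i_0j_0}$ vanishes on the line
$$
n+i_0=k(l+j_0)+k^2-k\qquad(I<k\le m).
$$
None of the linear factors inserted into $q_{i_0j_0}$ vanishes on such a line: they are absent if $I=0$, and $k\ge2$ otherwise. Hence the nonzero polynomial $p_{i_0j_0}$ vanishes on all these lines, and $D\ge m-I$. ∎

### 2.4. Nonlinear equations

A *differential polynomial* $P$ is a polynomial in finitely many indeterminates $u_{pq}$ with $p,q\ge0$. We write $P(U)$ for its value at $u_{pq}=\theta_y^p\theta_r^qU$.

**Theorem 2.2.** *There is no nonzero differential polynomial $P$ with coefficients in $\mathbb C[[r]][y]$ such that $P(H)=0$.*

*Proof.* Suppose there is one. The substitution (4) is an invertible affine change of the indeterminates. After clearing powers of $1-y$, we obtain a nonzero differential polynomial over $\mathcal A_1$ that vanishes at $H_1$.

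Among all pairs $(m_0,P)$ such that $P\ne0$ has coefficients in $\mathcal A_{m_0}$ and $P(H_{m_0})=0$, choose one for which the total degree of $P$ is minimal. This degree is positive.

*Step 1: removing $\Psi_m$.* Let $m\ge m_0$ and assume $P(H_m)=0$. Write
$$
\theta_y^p\theta_r^q\Psi_m=\sum_{i<2m}c^{pq}_{m,i}\,\phi_m^{[i]},\qquad c^{pq}_{m,i}\in\mathcal A_m .
$$
By (5), $P(H_{m+1}+\Psi_m)$ is a polynomial in the $\phi_m^{[i]}$ with coefficients in $\mathcal L_m$. By Lemma 2.1 all its coefficients vanish. The constant and the linear ones give
$$
P(H_{m+1})=0,\qquad P_{m,i}(H_{m+1})=0,\qquad\text{where }P_{m,i}:=\sum_{p,q}c^{pq}_{m,i}\frac{\partial P}{\partial u_{pq}} .
$$
All series in these identities lie in $\mathcal R_{m+1}$ as well, so the identities hold there. By induction they hold for every $m\ge m_0$.

The $P_{m,i}$ have coefficients in $\mathcal A_{m+1}$ and smaller degree than $P$. By minimality they are zero. Multiplying by $\phi_m^{[i]}$ and summing over $i$, we get
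$$
\sum_{p,q}\bigl(\theta_y^p\theta_r^q\Psi_m\bigr)\frac{\partial P}{\partial u_{pq}}=0
$$
as a polynomial in the indeterminates. Fix a monomial that occurs in some $\partial P/\partial u_{pq}$ and extract its coefficient. This yields a nonzero linear differential operator $\Lambda$ over $\mathcal A_{m_0}$, independent of $m$, with
$$
\Lambda\Psi_m=0\qquad(m\ge m_0).\tag{6}
$$

*Step 2: no such operator exists.* Write $\Lambda=\sum_{\lambda,\nu}y^\lambda r^\nu\Lambda_{\lambda\nu}(\theta_y,\theta_r)$ with polynomials $\Lambda_{\lambda\nu}$. On the pairs with $\Lambda_{\lambda\nu}\neq0$, the exponent $\lambda$ is bounded above and $\nu-m_0\lambda$ is bounded below. Let $\lambda_0$ be the largest $\lambda$ that occurs, and let $\nu_0$ be the smallest $\nu$ that occurs with it. For $\lambda<\lambda_0$ we have
$$
(\nu-m\lambda)-(\nu_0-m\lambda_0)\ge(m-m_0)-C
$$
with a constant $C$. So for large $m$ the $m$-weight is minimal at $(\lambda_0,\nu_0)$ only. By Lemma 2.2, the part of lowest weight in (6) gives
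$$
\Lambda_{\lambda_0\nu_0}\bigl(l,\,m(l+m)\bigr)=0
$$
for all $l\ge0$ and all large $m$. For each $l$ the second argument takes infinitely many values. Hence $\Lambda_{\lambda_0\nu_0}=0$, a contradiction. ∎

## 3. Differential Independence of the Moments

In this section $r=z^2$ and $\theta=\theta_r=\frac z2\frac d{dz}$. The union bound $\mathbb P(L_n>l)\le\binom n{l+1}/(l+1)!$ gives
$$
|f_l(r)-e^r|\le e^{|r|}\,\frac{|r|^{l+1}}{(l+1)!^2}\le\frac{e^{2|r|}}{(l+1)!}.\tag{7}
$$
Hence, with $0^0=1$, the functions
$$
F_p:=\sum_{l\ge0}l^p\,(f_l-e^r)\qquad(p\ge0)
$$
are entire. From $L^k=\sum_{l<L}\bigl((l+1)^k-l^k\bigr)$ we get the invertible triangular relation
$$
M_k=-\sum_{p<k}\binom kpF_p.\tag{8}
$$

### 3.1. Singularity analysis along the imaginary axis

We let $\xi\to+\infty$ and work in the discs $|z-i\xi|\le\xi^{-2}$. Bounding such Toeplitz determinants by Hadamard's inequality is an idea found in [14].

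**Lemma 3.1.** *For fixed $p\ge0$ and $L\ge1$ we have, uniformly in these discs,*
$$
\sum_{l>L}l^p\,\bigl|D_l(z)-e^{z^2}\bigr|=O(\xi^{-L/13}).
$$

*Proof.* By (7), the terms with $l>2\xi^2$ contribute less than any power of $\xi^{-1}$. Also $|e^{z^2}|\le e^{-\xi^2/2}$ for large $\xi$. It remains to bound $D_l(z)$ for $l\le2\xi^2$.

The numbers $I_m(2z)=I_{-m}(2z)$ are the Fourier coefficients of $e^{2z\cos t}$. This gives
$$
\sum_m|I_m(2z)|^2\le e^{4/\xi^2},\qquad I_m(2z)=I_m(2i\xi)+O(\xi^{-2}),
$$
uniformly in $m$. Moreover $|I_m(2i\xi)|=|J_m(2\xi)|\le(2\xi)^{-1/3}$ for all $m$, by Landau's bound [17]. So the squared norm $\sum_{m=j-l}^{j-1}|I_m(2z)|^2$ of row $j$ in (1) is at most each of
$$
Cl\xi^{-2/3},\qquad\tfrac12e^{4/\xi^2}+Cj\xi^{-2/3},\qquad e^{4/\xi^2}.
$$
We apply Hadamard's inequality, with $\xi$ large. For $l\le\sqrt\xi$ the first bound gives
$$
|D_l|\le(C\xi^{-1/6})^{l/2}\le\xi^{-l/13}.
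$$
For $\sqrt\xi<l\le2\xi^2$ we use the second bound in the rows $j\le\sqrt\xi$ and the third in the others. This gives $|D_l|\le e^4(2/3)^{\lfloor\sqrt\xi\rfloor/2}$. Summing over $l$ finishes the proof. ∎

Put $X=e^{2z}$ and consider the ring of formal series
$$
\mathbb F:=\mathbb C[X,X^{-1}]((z^{-1/2})),\qquad\theta X=zX .
$$
Let $v$ denote the valuation in $z^{-1}$, so that $v(X^kz^{-\alpha})=\alpha$. Applying $\theta$ lowers $v$ by at most one.

A holomorphic function *has the expansion* $\hat g\in\mathbb F$ if, for every $N$, it differs from the sum of the terms of $\hat g$ of valuation below $N$ by $O(\xi^{-N})$, uniformly in the discs. Expansions are unique, since a nonzero trigonometric polynomial does not tend to zero. They respect sums and products, and by Cauchy's estimate they respect $\theta$. The function $e^r$ has the expansion $0$.

**Lemma 3.2.** *The functions $D_l$ and $F_p$ have the expansions*
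$$
\hat D_l=\sum_{k+j=l}X^{k-j}Z_{k,j},\qquad\hat F_p=\sum_{l\ge0}l^p\hat D_l,
$$
*where $k,j\ge0$, $Z_{k,j}\in\mathbb C((z^{-1/2}))$ and $v(Z_{k,j})\ge(k^2+j^2)/2$.*

*Proof.* By Hankel's formula [19, Eq. 10.40.5], $I_m(2z)$ has the expansion $X\hat I_m^++i(-1)^mX^{-1}\hat I_m^-$, where
$$
\hat I_m^\pm=(4\pi z)^{-1/2}\sum_{n\ge0}\frac{A_n(m)}{(\mp2z)^n},\qquad A_n(m)=\frac1{n!\,8^n}\prod_{t=1}^n\bigl(4m^2-(2t-1)^2\bigr).\tag{9}
$$
Since $A_n$ has degree $2n$, we can write $\hat I^\pm_{a-b}=\sum_{p,q\ge0}\gamma^\pm_{pq}(z)\,a^pb^q$ with $v(\gamma^\pm_{pq})\ge(1+p+q)/2$.

By the Cauchy–Binet formula, a $k\times k$ minor of the matrix $(\hat I^\pm_{a-b})$ is a formally convergent linear combination of $k\times k$ minors of $(\gamma^\pm_{pq})$. Each of these involves $k$ distinct values of $p$ and $k$ distinct values of $q$. Its valuation is therefore at least $k/2+k(k-1)/2=k^2/2$.

Now insert the expansion into (1), and expand the determinant of the sum of two matrices into products of complementary minors. This proves the claim for $D_l$. In particular $v(\hat D_l)\ge l^2/4$, so the series $\hat F_p$ converges in $\mathbb F$. By Lemma 3.1 it is the expansion of $F_p$. ∎

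### 3.2. The dependence on $l$

Write $Z_l:=Z_{l,0}=\det(\hat I^+_{a-b})_{a,b=1}^l$, with $Z_0=1$. Then $X^lZ_l$ is also the asymptotic series of $D_l$ in sectors about the positive real axis. By (2),
$$
Z_l=c_l\,(2\pi)^{-l/2}(2z)^{-l^2/2}\,U(l,z),\qquad U(l,z)\in1+z^{-1}\mathbb C[[z^{-1}]].\tag{10}
$$

**Lemma 3.3.** *Each coefficient of $U(l,z)$ is a polynomial function of $l\in\mathbb N_0$.*

*Proof.* We use the known Toda equation
$$
\theta^2\log f_l=r\,\frac{f_{l+1}f_{l-1}}{f_l^2}\qquad(l\ge1),\tag{11}
$$
and recall its derivation. The Robinson–Schensted correspondence, Frobenius' dimension formula and the Cauchy–Binet formula give
$$
r^{l(l-1)/2}f_l=\sum_{x_1>\dots>x_l\ge0}\ \prod_{j<k}(x_j-x_k)^2\prod_j\frac{r^{x_j}}{x_j!^2}=\det_{j,k=0}^{l-1}\bigl(\theta^{j+k}f_1\bigr).
$$
Then (11) is the Desnanot–Jacobi identity for these determinants.

Write $\log U(l,z)=\sum_{k\ge1}e_k(l)z^{-k}$, so that $e_k(0)=0$. Inserting the asymptotic series into (11) gives, for $l\ge1$,
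$$
\sum_{k\ge1}\frac{e_k(l+1)-2e_k(l)+e_k(l-1)}{z^k}=\log\Bigl(1+\sum_{k\ge1}\frac{k^2e_k(l)}{2l\,z^{k+1}}\Bigr).
$$
Suppose that $e_1,\dots,e_{k-1}$ are polynomials. They vanish at $0$, so they are divisible by $l$. The coefficient of $z^{-k}$ on the right is then a polynomial in $l$. Thus $e_k$ has a polynomial second difference and is itself a polynomial. ∎

### 3.3. The main theorem

**Theorem 3.1.** *The functions $d^qM_k/dr^q$, for $k\ge1$ and $q\ge0$, are algebraically independent over $\mathbb C(r,e^r)$.*

*Proof.* Otherwise, by (8), the $\theta^qF_p$ satisfy a nontrivial polynomial relation over $\mathbb C[r,e^r]$. Divide it by the lowest power of $e^r$ that occurs and pass to expansions. We obtain a nonzero polynomial $P\in\mathbb C[r][u_{pq}]$ that vanishes at $u_{pq}=\theta^q\hat F_p$.

Let $d\ge1$ be its degree in the $u_{pq}$, and let $P_d$ be its homogeneous part of degree $d$. We will show that $P_d(H)=0$, which contradicts Thm. 2.2. Define $W_s\in\mathbb C((z^{-1/2}))$ by
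$$
P_d\Big|_{u_{pq}=\sum_ll^p\theta^q(X^lZ_l)}=\sum_{s\ge0}W_s\,X^s .
$$

*Step 1: $W_s$ has high valuation for large $s$.* Consider the coefficient of $X^s$, $s\ge1$, in the relation for the $\theta^q\hat F_p$. A monomial of $P$ of degree $e\ge1$ contributes products of $e$ factors $\theta^{q_i}(X^{k_i-j_i}Z_{k_i,j_i})$ with $\sum_i(k_i-j_i)=s$. By Lemma 3.2 and the Cauchy–Schwarz inequality, such a contribution has valuation at least
$$
\frac12\sum_ik_i^2-C\ \ge\ \frac{\bigl(s+\sum_ij_i\bigr)^2}{2e}-C,
$$
where $C$ depends on $P$ only.

For $s\ge2d$ this is at least $s^2/(2d)+s/d-C$, unless $e=d$ and all $j_i$ are zero. The contributions with $e=d$ and all $j_i=0$ sum to $W_s$. As the total vanishes,
$$
v(W_s)\ge\frac{s^2}{2d}+\frac sd-C\qquad(s\ge2d).\tag{12}
$$

*Step 2: all $W_s$ vanish.* By (10) and Lemma 3.3,
$$
l^p\theta^q(X^lZ_l)=c_l\,(2\pi)^{-l/2}(2z)^{-l^2/2}X^l\,U_{pq}(l,z),
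$$
where
$$
U_{pq}:=l^p\bigl(\theta+lz-\tfrac14l^2\bigr)^qU\in z^q\,\mathbb C[l][[z^{-1}]].
$$
Put $c_l=0$ for $l<0$. For all $\nu\in\mathbb N_0$ and $k\in\mathbb Z$ we then have $c_{\nu+k}=c_\nu\,\nu!^{\,k}g_k(\nu)$, with the polynomials
$$
g_k(\nu)=\prod_{t=1}^{k-1}(\nu+t)^{k-t}\quad(k\ge0),\qquad g_{-k}(\nu)=\prod_{t=0}^{k-1}(\nu-t)^{k-t}\quad(k\ge1).
$$
Note that $g_k(\nu)=0$ if $\nu+k<0$, as required.

Fix $\kappa\ge0$ and take $s=d\nu+\kappa$. In the sum over $l_1+\dots+l_d=s$ that defines $W_s$, substitute $l_i=\nu+k_i$. This gives
$$
W_{d\nu+\kappa}=c_\nu^d\,\nu!^{\,\kappa}(2\pi)^{-s/2}(2z)^{-d\nu^2/2-\nu\kappa}\,\Omega_\kappa(\nu,z)\qquad(\nu\in\mathbb N_0),\tag{13}
$$
where a term $c(r)\prod_iu_{p_iq_i}$ of $P_d$ contributes to $\Omega_\kappa$ the series
$$
c(z^2)\sum_{\substack{k\in\mathbb Z^d\\k_1+\dots+k_d=\kappa}}\ \prod_{i=1}^dg_{k_i}(\nu)\,(2z)^{-k_i^2/2}\,U_{p_iq_i}(\nu+k_i,z).
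$$
Only finitely many $k$ contribute to a given power of $z$. So every coefficient of $\Omega_\kappa$ is a polynomial in $\nu$.

On the other hand, (12) and (13) give $v(\Omega_\kappa(\nu,\cdot))\ge\nu-C$ for all large integers $\nu$. Each of the polynomials therefore has infinitely many zeros, and $\Omega_\kappa=0$. Taking $\nu=0$ in (13) gives $W_\kappa=0$.

*Step 3: return to $H$.* Besides $I_{-m}=I_m$, the functions $I_m=I_m(2z)$ satisfy
$$
I_{m-1}-I_{m+1}=\frac mzI_m,\qquad\frac d{dz}I_m=I_{m-1}+I_{m+1}.
$$
Hence, as in [2], $\theta^qD_l$ is a form of degree $l$ in $I_0,I_1$ over $\mathbb C[z,z^{-1}]$. The coefficient of $y^s$ in $P_d(H)$ is then $\Phi_s(I_0,I_1)$ for a form $\Phi_s$ of degree $s$. The formal series $X\hat I_m^+$ obey the same relations, so
$$
\Phi_s(\hat I_0^+,\hat I_1^+)=W_s=0 .
$$
The quotient $\omega=\hat I_1^+/\hat I_0^+$ is transcendental over $\mathbb C(z)$. Otherwise it would converge near $z=\infty$. Since $2\omega$ is the logarithmic derivative of $X\hat I_0^+$, the series $\hat I_0^+$ would then converge as well. But by (9) its coefficients grow factorially.

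Therefore every $\Phi_s$ is the zero form, and $P_d(H)=0$. ∎

Let $N_r$ be a Poisson variable of intensity $r$, independent of the permutations. Then $\mathbb E(L_{N_r}^k)=e^{-r}M_k(r)$. Moments and cumulants are related by an invertible polynomial substitution. Also, the exponential generating function of a P-recursive sequence is D-finite. So the theorem has the following consequences.

**Corollary 3.1.** (a) *The cumulants of $L_{N_r}$, as functions of $r$, and all their derivatives are algebraically independent over $\mathbb C(r,e^r)$. In particular, $\mathbb E(L_{N_r})$ and $\operatorname{Var}(L_{N_r})$ satisfy no algebraic differential equation, separately or jointly.*

(b) *If $g$ is a nonconstant polynomial, the sequence $\mathbb E\,g(L_n)$ is not P-recursive.*

## 4. The Variance of $L_n$

To deal with the square $\mathbb E(L_n)^2$, we interpolate the moments to complex values of $n$.

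Let $\mu_l$ be the law of $|\operatorname{tr}U|$ for a Haar distributed $U\in U(l)$, with $\mu_0=\delta_0$. Let $\mu_\infty$ be the law of the modulus of a standard complex Gaussian variable, so that $\int x^{2s}d\mu_\infty=\Gamma(1+s)$. Rains [20] proved that $\int x^{2n}d\mu_l=n!\,\mathbb P(L_n\le l)$. Hence
$$
\int e^{x^2/2}\,d\mu_l\le2,\qquad f_l(-\xi^2)=\int J_0(2\xi x)\,d\mu_l(x).\tag{14}
$$
Both statements also hold for $l=\infty$, with $f_\infty(r)=e^r$.

**Lemma 4.1.** *The series $\sigma_1=\sum_{l\ge0}(\mu_\infty-\mu_l)$ and $\sigma_2=\sum_{l\ge0}(2l+1)(\mu_\infty-\mu_l)$ converge absolutely in the norm $\int e^{x^2/8}\,d|\cdot|$.*

*Proof.* The law of $\operatorname{tr}U$ in the plane is rotation invariant. By (14), its characteristic function at $\zeta$ is $f_l(-|\zeta|^2/4)$. Lemma 3.1 with $L=39$, together with (7) for bounded $\xi$, shows that
$$
\varepsilon_l:=\int_0^\infty\bigl|f_l(-\xi^2)-e^{-\xi^2}\bigr|\,\xi\,d\xi
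$$
decays faster than any power of $l$. So for large $l$ there is a planar density $p_l$, and it differs from the Gaussian density $p_\infty$ by at most $C\varepsilon_l$. The Cauchy–Schwarz inequality and (14) give
$$
\int_{\mathbb C}e^{|w|^2/8}\,|p_l-p_\infty|\le C\varepsilon_l^{1/2}\Bigl(\int_{\mathbb C}e^{-|w|^2/4}\Bigr)^{1/2}\Bigl(\int_{\mathbb C}e^{|w|^2/2}(p_l+p_\infty)\Bigr)^{1/2}=O(\varepsilon_l^{1/2}).\qquad∎
$$

For $k=1,2$ the functions $S_k(s):=\int x^{2s}\,d\sigma_k$ are thus holomorphic in $\operatorname{Re}s>0$ and bounded on vertical lines. They satisfy $S_k(n)=n!\,\mathbb E(L_n^k)$ for $n\in\mathbb N_0$.

**Lemma 4.2.** *There are series $\alpha_k\in\mathbb C((s^{-1/2}))$, each with leading term a nonzero multiple of $s^{(1-k^2)/2}$, such that on every vertical line in $\operatorname{Re}s>0$*
$$
S_1(s)\sim\sum_{k\ge1}k^{2s}\alpha_k(s)\qquad(\operatorname{Im}s\to+\infty).
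$$

*Proof.* The measure $\sigma_1$ has total mass zero, so $M_1(-\xi^2)=\int(J_0(2\xi x)-1)\,d\sigma_1$. For $0<\operatorname{Re}s<1$, Fubini's theorem and the Mellin transform of $J_0-1$ give
$$
S_1(s)=\frac{2\,\Gamma(1+s)}{\Gamma(-s)}\int_0^\infty M_1(-\xi^2)\,\xi^{-2s-1}\,d\xi.\tag{15}
$$
The prefactor grows polynomially on vertical lines. We understand all integrals below by meromorphic continuation. We call a function *negligible* if, on each vertical line, it decays faster than any power as $\operatorname{Im}s\to+\infty$.

Let $\chi$ be smooth, equal to $0$ near $0$ and to $1$ near $\infty$. If $g$ is smooth on $[0,\infty)$, repeated integration by parts shows that $\int(1-\chi)\,g\,\xi^{-\alpha-2s-1}d\xi$ is negligible. So we may insert the factor $\chi$ into (15).

By Lemma 3.2, for each $N$ the function $M_1=-F_0$ is, at $z=i\xi$, a finite linear combination of terms $X^kz^{-\alpha}$ plus a remainder whose $\theta$-derivatives up to order $N$ are bounded. Integration by parts shows that the remainder contributes $O(|s|^{-N})$ to the integral, and that the terms with $k=0$ are negligible.

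For $k\ne0$ we remove $\chi$ again and use
$$
\int_0^\infty e^{2ik\xi}\,\xi^{-\alpha-2s-1}\,d\xi=\Gamma(-\alpha-2s)\,(-2ik)^{\alpha+2s}.
$$
This is exponentially small if $k<0$. If $k>0$, the reflection formula shows that, up to a negligible function, the term $X^kz^{-\alpha}$ contributes to (15)
$$
\frac{2\,(2k)^{\alpha+2s}\,\Gamma(1+s)^2}{\Gamma(1+\alpha+2s)}\sim2\sqrt\pi\,k^{\alpha}\,k^{2s}s^{1/2-\alpha}\,(1+\cdots).
$$
By Stirling's series, the last factor is a power series in $s^{-1}$.

Finally, for $k\ge1$ the coefficient of $X^k$ in $\hat F_0$ is $\sum_{j\ge0}Z_{k+j,j}$. By Lemma 3.2 and (10), its valuation is exactly $k^2/2$. ∎

**Theorem 4.1.** *The sequence $\operatorname{Var}(L_n)$ is not P-recursive.*

*Proof.* Put $Q(s):=\Gamma(1+s)S_2(s)-S_1(s)^2$, so that $Q(n)=n!^2\operatorname{Var}(L_n)$. If the variance is P-recursive, there are polynomials $p_0,\dots,p_J$, not all zero, such that
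$$
R(s):=\sum_jp_j(s)\,Q(s+j)
$$
vanishes for all $s\in\mathbb N_0$.

*Step 1: $R$ vanishes identically.* We have $Q(s)=\int x^{2s}d\tau$, where $\tau$ is the image of $\mu_\infty\otimes\sigma_2-\sigma_1\otimes\sigma_1$ under $(x,x')\mapsto xx'$. Lemma 4.1 and $xx'/4\le(x^2+x'^2)/8$ give $\int e^{x/4}\,d|\tau|<\infty$. Define
$$
T(g):=\sum_j\int x^{2j}\,\bigl(p_j(\tfrac12x\partial_x)g\bigr)(x)\,d\tau(x),
$$
so that $T(x^{2s})=R(s)$.

The function $t\mapsto T(\cos tx)$ is holomorphic in the strip $|\operatorname{Im}t|<\frac14$. Its Taylor coefficients at $0$ are multiples of the numbers $R(n)$, so it vanishes identically.

For large $\operatorname{Re}s$ and $\epsilon>0$, the function $x^{2s}e^{-\epsilon x^2}$ is a Fourier cosine integral whose density decays like a high power of $t$. By Fubini's theorem, $T$ annihilates it. Letting $\epsilon\to0$, dominated convergence gives $R(s)=0$. By analyticity, $R=0$ in $\operatorname{Re}s>0$.

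*Step 2: there are too many characteristic roots.* The term $\Gamma(1+s)S_2(s)$ is exponentially small on vertical lines. Hence Lemma 4.2 gives
$$
Q(s)\sim-\sum_{K\ge1}K^{2s}\beta_K(s),\qquad\beta_K:=\sum_{kk'=K}\alpha_k\alpha_{k'}.
$$
Only finitely many $K$ contribute to each power of $s$. No nontrivial finite linear combination of the $K^{2s}$ tends to zero along a vertical line. Therefore $R=0$ implies
$$
\sum_jp_j(s)\,K^{2j}\beta_K(s+j)=0\qquad(K\ge1).
$$
Let $\lambda_j$ be the coefficient in $p_j$ of the highest power of $s$ that occurs in any of $p_0,\dots,p_J$. If $\beta_K\ne0$, the leading term of the last identity gives $\sum_j\lambda_jK^{2j}=0$. This can hold for only finitely many $K$. But $\beta_K=2\alpha_1\alpha_K\ne0$ for every prime $K$, a contradiction. ∎
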